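# Smallest characteristic sets for red–blue DFA identification are hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, López and Vázquez de Parga showed that a red–blue state-merging algorithm with a fixed promotion order has characteristic sets of $O(n^2)$ strings for $n$-state targets, however it orders its merges. We study whether an efficient construction can find much smaller sets when they exist. For every such algorithm, including *RPNI* and *Blue-Fringe*, and every $0<\varepsilon<1/2$, it is NP-hard to tell binary DFAs that have a characteristic set of at most $n^{1+\varepsilon}$ strings from those that need $n^{2-\varepsilon}$ strings. For sets that must serve all merging orders at once, this determines the exponent of the best approximation ratio. Over two or more letters, the construction of García et al. uses at most $2n$ times the minimum number of strings, and no polynomial-time construction achieves the ratio $n^{1-\varepsilon}$ unless P = NP.

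*Keywords:* DFA identification; Characteristic sets; Hardness of approximation

## 1. Introduction

A *characteristic set* for a language and an inference algorithm is a finite set of labelled strings whose presence in the input guarantees that the algorithm returns that language. The size of these sets is the usual measure of the data that an algorithm needs [1,2]. We consider deterministic finite automata (DFAs) inferred from positive and negative examples.

The best known algorithms for this task, *RPNI* [3] and *Blue-Fringe* [4], start from the prefix tree of the data. At each step they either merge a state into an already established one, or promote it to a state of the output. De la Higuera, Oncina and Vidal [5] showed that polynomial characteristic sets exist when the order of these operations ignores the data, and that they may fail to exist otherwise. García, López and Vázquez de Parga [6] then showed that only the order of the promotions has to be fixed. Given that order and the minimal DFA of the target, with $n$ states, they build one set of $O(n^2)$ strings that is characteristic for every merging order.

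Some languages have characteristic sets of nearly linear size. It is therefore natural to look for a construction that adapts to the target and returns a set close to the smallest one. Giantamidis and Tripakis [7] raise the question of minimality for Moore machines. They construct samples from which nothing can be removed without violating their structural conditions, and their size bound is again quadratic.

The closest hardness results come from conformance testing. Türker, Hierons and Jourdan [8] proved that minimizing a set of strings that separates the states of a machine is PSPACE-complete for the number of strings, and NP-complete for their total length. Türker and Yenigün [9] proved hardness of approximation for adaptive distinguishing sequences. These results do not bound characteristic sets. A merging algorithm transfers evidence between states as it runs, so a string may be used many times and the sample need not contain a table of separating strings. The known inapproximability results for DFA inference [10,11] concern the converse problem, in which the sample is given and a small automaton is sought. We know of no earlier hardness of approximation for the characteristic sets of a state-merging algorithm.

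We prove that, for every algorithm in the framework of [6], the size of the smallest characteristic set is NP-hard to approximate within $n^{1-\varepsilon}$, already over two letters. One reduction serves all these algorithms. It maps a satisfiable formula to a DFA for which $n^{1+\varepsilon}$ strings suffice under every merging order. It maps an unsatisfiable formula to a DFA that no sequence of merges and promotions, even a data-driven one, obtains from fewer than $n^{2-\varepsilon}$ strings. We also show that the construction of [6] is within a factor $2n$ of the smallest set that serves all merging orders. Thus the exponent of its ratio is optimal unless P = NP. The reduction also gives $n^{1-\varepsilon}$ hardness for separating sets and for complete test suites.

## 2. Definitions and notation

Let $\Sigma$ be an alphabet of $k\ge2$ letters, $\lambda$ the empty string, and $Pr(D)$ the set of prefixes of the strings in $D$. A DFA $A=(Q,\Sigma,\delta,q_0,F)$ is always complete, and we write $p\cdot w$ for $\delta(p,w)$.

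A state $p$ *accepts* $w$ if $p\cdot w\in F$. It is *live* if it accepts some string, and *dead* otherwise. It *survives* $w$ if $p\cdot w$ is live. Two states are *equivalent* if they accept the same strings.

Throughout, $A$ is the minimal DFA of the target language $L$ and has $n\ge 2$ states. Two strings are *equivalent* if they lead from $q_0$ to the same state of $A$. A set $E$ of strings is *separating* if $\lambda\in E$ and, for any two distinct states of $A$, exactly one of them accepts some suitable string of $E$.

A *sample* is a finite set $D$ of strings, labelled according to $L$. It has $|D|$ strings, and its *total length* is $\sum_{v\in D}(|v|+1)$.

A linear order $\prec$ on $\Sigma^*$ is *effective* if every string precedes its proper extensions. The *canonical* order, by length and then alphabetically, is an example.

The Exponential Time Hypothesis (ETH) [12] states that, for some $c>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{c\nu})$.

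## 3. Approximation of the smallest characteristic set

We first recall the framework of [6] and bound the approximation ratio of its construction. We then prove a lower bound on the data needed by any run, and apply it to automata built from Boolean formulas.

### 3.1. The framework

The computation starts from the prefix tree of the sample, whose states are named by their strings. Initially only $\lambda$ is *red*. At any moment, the *blue* states are the non-red successors of red states. Each blue state has one incoming transition and is the root of a tree of non-red states.

To *merge* a blue state $q$ into a red state $p$, the transition entering $q$ is redirected to $p$, and the tree of $q$ is folded into the machine so that it stays deterministic. When two states are identified, the one from the tree of $q$ disappears. The pair is *mergeable* if afterwards no state is reached by both a positive and a negative string of the sample. A blue state is *promotable* if it is mergeable with no red state.

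A *run* repeatedly merges a mergeable pair or turns a promotable state red, until no blue state remains. Its output accepts the strings that lead to a state reached by a positive example. The run *identifies* $L$ if its output accepts exactly $L$. Note that a run that ever sends two inequivalent strings to the same state does not identify $L$.

Let $\prec$ be an effective order. In a *$\prec$-run*, every promotion takes the $\prec$-first promotable state. Any unfinished $\prec$-run can be completed. A *$\prec$-algorithm* is any rule that carries out a $\prec$-run on each sample; it may decide in any way when to merge and which pair to merge. These are the instances of Algorithm 3.1 in [6], and they include *RPNI* and *Blue-Fringe* in the forms given there.

A sample $D$ is *characteristic* for an algorithm if the algorithm identifies $L$ on every sample containing $D$. We call $D$ *$\prec$-universal* if every $\prec$-run on every sample containing $D$ identifies $L$. Such a set is characteristic for all $\prec$-algorithms at once.

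### 3.2. An approximation within a linear factor

Build a set $S$ of $n$ strings as follows. Start with $S=\{\lambda\}$, and repeatedly add the $\prec$-first string of $S\Sigma$ that reaches a new state of $A$. For the canonical order this gives shortest access strings.

The next lemma is the argument of [6, Theorem 3], stated for an arbitrary separating set.

**Lemma 1.** *If $E$ is separating, then $(S\cup S\Sigma)E$ is $\prec$-universal. It has at most $(kn+1)|E|$ strings.*

**Proof.** Consider a $\prec$-run on a sample containing this set. We show by induction that the red set $R$ consists of the first $|R|$ strings added to $S$, and that only equivalent strings have been identified.

Assume this holds so far. A non-red string of $S$ is equivalent to no red state, so it has not been merged. The merged states therefore lie in $S\Sigma\setminus S$, and folding has removed no other string of $S\cup S\Sigma$. Hence the blue states are the unmerged strings of $R\Sigma\setminus R$.

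Let $u$ be red and $v$ blue. If they are equivalent, folding identifies only equivalent strings, so they are mergeable. Otherwise $ue$ and $ve$ have opposite labels for some $e\in E$, so they are not. Thus the next merge joins equivalent strings, and the next promotion takes the next string of $S$.

At the end $R=S$ and all transitions are those of $A$. The labels are correct because $\lambda\in E$. □

Algorithm 3.2 of [6] obtains a separating set by starting from $\{\lambda\}$ and adding strings one at a time, each of which splits a class of states not yet distinguished. So $|E|\le n-1$, and its sample has at most $(kn+1)(n-1)$ strings.

**Example 2.** Let $L$ consist of the binary strings whose $d$-th letter from the end is $1$. Then $n=2^d$, and $\{\lambda,0,\dots,0^{d-1}\}$ is separating. This language has universal sets of $O(n\log n)$ strings.

Universal sets cannot be much smaller than in this example.

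**Lemma 3.** *Every $\prec$-universal set $D$ has at least $(k-1)n+1$ strings.*

**Proof.** Start a $\prec$-run on $D$ by promoting as long as possible, without merging. Let $R$ be the resulting prefix-closed red set, and let $t\in R\Sigma\setminus R$.

If $t\in Pr(D)$, then $t$ is mergeable with some red state. By universality it is equivalent to that state.

Suppose that $t\notin Pr(D)$. We claim that $t$ is equivalent to *every* string of $R$. Let $M$ exceed $|t|$ and all the lengths in $D$. Add the string $v=t\,a^Mb^{3M}$ to the sample, where $a\neq b$ are letters.

Consider a trial merge, in the prefix tree, of a blue $u'$ into a red $u$, both shorter than $M$. Two strings reach the same state afterwards exactly when they have the same normal form under repeated replacement of a prefix $u'$ by $u$. There are two cases.

- If $u$ is not a prefix of $u'$, at most one replacement applies.
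- If $u'=uy$, the replacements delete a power of $y$ that starts right after $u$. In $v$, the deleted factor cannot reach the $M$-th letter of the block $b^{3M}$. Otherwise it would contain $ab^M$ and have period $|y|<M$.

In both cases the strings of $D$ have normal forms shorter than $2M$, while that of $v$ is longer. So $v$ takes part in no conflict.

It follows that the same promotions take place on $D\cup\{v\}$, and that $t$ is then mergeable with every red state. Universality gives the claim.

We have shown that every string of $R\Sigma$ is equivalent to one of $R$. Hence $R$ reaches all $n\ge2$ states, and the claim forces $R\Sigma\setminus R\subseteq Pr(D)$. This set has $(k-1)|R|+1$ strings, none a prefix of another, so they extend to distinct strings of $D$. □

Consequently, the sample of [6] has at most $2(n-1)$ times as many strings as the smallest $\prec$-universal set.

### 3.3. A lower bound for every run

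From now on $\Sigma=\{0,1\}$. We need three notions.

A DFA is *$K$-selective*, for an integer $K\ge1$, if every string is accepted by at most $K$ states and every string of length $K$ is survived by at most $K$ states. In such a DFA:

- **(S1)** For a string $y$ and a live state $s$, at most $K$ states $p$ satisfy $p\cdot y=s$, because they all accept a common string.
- **(S2)** For a nonempty string $y$, at most $K$ live states $p$ satisfy $p\cdot y=p$, because they all survive $y^K$.

A state is *$c$-forced* if it is live and every string it accepts begins with the letter $c$. A DFA is *doubled* if, whenever $p\cdot c$ is live, at least one of $p$ and $p\cdot c$ is $c$-forced.

An *exit* of a set $R\subseteq Q$ is a transition from a state of $R$ to a live state outside $R$. The *width* of $A$ is the largest $\omega$ such that every linear ordering of $Q$ has an initial segment with at least $\omega$ exits.

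**Lemma 4.** *Let $A$ be minimal, $K$-selective and doubled, with width $\omega$. If some run on a sample $D$ identifies $L(A)$, then*
$$|D|\ \ge\ \frac{1}{4K^3}\left\lfloor\frac{\omega}{8K}\right\rfloor^2 .$$

**Proof.** Put $g=\lfloor\omega/(8K)\rfloor$ and assume $g\ge1$. We find $g^2$ merges that the sample has to forbid, and show that each string accounts for few of them.

*The promotion order.* The run never identifies inequivalent strings. So every state of the current machine has an image in $A$, and images respect transitions and labels. A red and a blue state with the same image are mergeable. Hence distinct red states have distinct images, and we identify red states with their images.

Every live state eventually becomes red, because the output accepts $L(A)$. Order $Q$ by the time of becoming red, with the dead state last if it never does.

*Two sets of states.* Some red set $R^\circ$ of the run has at least $8Kg$ exits. At least $2Kg$ of them have the same letter $c$ and are of the same kind: either all their sources or all their targets are $c$-forced. By (S1), we can choose $2g$ of these with distinct targets. Their sources are distinct too.

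- If the sources are $c$-forced, let $P$ be the $g$ sources that become red first, let $P'$ be the other $g$ sources, and let $R^*=R^\circ$.
- Otherwise, let $P'$ be the $g$ targets that become red first, and let $P$ be the sources of the other $g$ exits. Let $R^*$ be the red set just after the last state of $P'$ is promoted.

In both cases $P\cup P'\subseteq R^*$, all of $P$ is red before any state of $P'$ is, the states of $P'$ are $c$-forced, and
$$p\cdot c\notin R^*\quad\text{for all }p\in P. \tag{1}$$

*The conflict of a pair.* Fix $(p,q)\in P\times P'$. Let $R\subseteq R^*$ be the red set just before $q$ is promoted, and let $\eta$ be the transition entering the blue state that is then promoted. We regard $\eta$ as a transition of $A$ from $R$ to $q$. By (1), $\eta\neq(p,c)$.

Define an infinite deterministic automaton $H$ with initial state $q_0$. Its states are those of $R$ together with triples $[s,b,z]$, where $s\in R$, $b\in\Sigma$ and $z\in\Sigma^*$. From $s\in R$, the letter $b$ leads

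- to $p$, if $(s,b)=\eta$;
- to $s\cdot b$, if $s\cdot b\in R$;
- to $[s,b,\lambda]$ otherwise.

From $[s,b,z]$, the letter $b'$ leads to $[s,b,zb']$.

The trial merge of the promoted blue state into $p$ gives a machine made of $R$, some transitions inside $R$, and trees hanging from $R$. Its transitions inside $R$ all belong to $H$. So two strings that reach the same state of this machine also reach the same state of $H$. Since the merge is forbidden, we can fix a positive $v_+\in D$ and a negative $v_-\in D$ that end in the same state of $H$.

Say that a string $v$ *meets* $q$ if its path in $A$ first leaves $R$ through $\eta$. The part $e$ of $v$ after that transition is its *tail* at $q$. These notions do not depend on $p$. If $v$ meets $q$, its path in $H$ continues by reading $e$ from $p$. Otherwise its path in $H$ never uses $\eta$.

Project $H$ to $A$ by fixing $R$ and sending $[s,b,z]$ to $s\cdot bz$. This projection respects all transitions except $\eta$. As $v_+$ and $v_-$ have opposite labels, at least one of them meets $q$.

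Call a tail $e$ *viable* if $q$ accepts $e$, or if $|e|\ge K$ and $q$ survives the first $K$ letters of $e$. The tail of a positive string is viable. Since $q$ is $c$-forced, a viable tail has the form $cz$, and by (1) its string ends in $[p,c,z]$.

*Case 1: $v_-$ meets $q$ with a tail $e$ that is not viable.* Write $v_-=ue$. Then $u$ is one of the $K$ longest prefixes of $v_-$ that lead to live states of $A$. So $v_-$ leaves at most $K$ possibilities for $q$, and together they determine $e$.

We claim that one of the following holds in $A$:

1. $p\cdot y=q$ for a nonempty prefix $y$ of $e$;
2. $p$ accepts $e$;
3. $p\cdot y=p$ for a nonempty prefix $y$ of $e$.

If the path of $e$ from $p$ in $H$ uses $\eta$, its first use gives item 1. Suppose that it avoids $\eta$. If $v_+$ does not meet $q$, projecting the common end state gives $p\cdot e=q_0\cdot v_+$, which is item 2. If $v_+$ meets $q$ with tail $cz$, the common end state is $[p,c,z]$. Then $e=ycz$ with $p\cdot y=p$, and $y\neq\lambda$ because $cz$ is viable and $e$ is not. This is item 3.

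Item 2 holds for at most $K$ states $p$. If item 1 or 3 holds with $|y|\ge K$, then $p$ survives the first $K$ letters of $e$, which happens for at most $K$ states. Each of the at most $K-1$ shorter nonempty prefixes allows at most $2K$ states, by (S1) and (S2). This gives at most $2K^2$ states $p$ in total. So Case 1 covers at most $2K^3|D|$ pairs.

*Case 2: each of $v_+,v_-$ that meets $q$ has a viable tail.* If both met $q$, their common end state would force equal tails, and hence equal labels. So exactly one meets $q$, with some tail $cz$. The other string, $v'$, ends in $[p,c,z]$ without using $\eta$.

Thus $v'=ucz$, where the path of $u$ in $A$ stays in $R\subseteq R^*$ and ends in $p$. By (1), the path of $v'$ first leaves $R^*$ through $(p,c)$. Since $R^*$ is the same for all pairs, $v'$ determines $p$ and $z$. By selectivity, $cz$ is viable for at most $2K$ states $q$. So Case 2 covers at most $2K|D|$ pairs.

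Adding the two cases gives $g^2\le4K^3|D|$. □

### 3.4. From formulas to automata

Let $\varphi$ be a 3-CNF formula with $\nu$ variables and distinct clauses $C_0,\dots,C_{r-1}$, none empty or tautological. Let $d\ge1$ and $m=2^d$. The elements of $X=\{0,1\}^d$ are called *tokens*.

The automaton will hold a token while it reads assignments, and the token will select the clauses to be checked. A satisfying assignment lets all tokens through together. If there is none, every sufficiently long input will stop all but a few tokens.

Checking a clause while reading an assignment follows Eppstein [13]. Amplifying a gap with dispersers is also a known idea [14], and Gawrychowski and Straszak [15] obtained an $n^{1-\varepsilon}$ gap for reset words. Here the universal hashing of Carter and Wegman [16] is enough.

Put $\kappa=4r^2$, let $\pi$ be the least prime greater than $\kappa^2d$, and put $T=\pi^3$.

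**Lemma 5.** *There are maps $h_1,\dots,h_T:X\to\{0,\dots,r-1\}$, computable in time polynomial in $r$ and $d$, such that every set of $\kappa$ tokens is mapped onto $\{0,\dots,r-1\}$ by one of them.*

**Proof.** Read a token $x$ as the coefficients of a polynomial of degree less than $d$ over $\mathbb F_\pi$. For all $\gamma,a,b\in\mathbb F_\pi$, take the map
$$x\mapsto\big((a\,x(\gamma)+b)\bmod\pi\big)\bmod r .$$

Fix $\kappa$ tokens. Their pairwise differences have fewer than $\kappa^2d$ roots in total, so some $\gamma$ gives them distinct values. For this $\gamma$ and random $a,b$, their images are pairwise independent. Each image equals a given $i$ with probability at least $\lfloor\pi/r\rfloor/\pi\ge1/(2r)$.

By Chebyshev's inequality, $i$ is missed with probability at most $2r/\kappa=1/(2r)$. So some choice of $a,b$ misses no value. □

Let $\ell=T\nu+2$. A *round* is a string $z_1\cdots z_Tf$ of length $\ell$, with *blocks* $z_t\in\{0,1\}^\nu$ and $f=f_0f_1\in\{0,1\}^2$. The token $x=x_1\cdots x_d$ *passes* the round if $z_t$ satisfies $C_{h_t(x)}$ for every $t$. It is then replaced by
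$$x^f=x_2\cdots x_d\,f_{x_1}.$$
Thus $f=00$ and $f=11$ shift in a constant, and $f=01$ rotates the token.

A DFA $B$ carries out this process. It has a sink $\bot$ and states $(x,j,\beta)$, where $x\in X$, the *phase* $j$ satisfies $0\le j<\ell$, and $\beta$ is a bit. We identify the token $x$ with $(x,0,0)$. Each letter advances the phase modulo $\ell$, and the remaining rules are as follows.

- Inside block $t$, the bit $\beta$ records whether the letters read from the block already satisfy $C_{h_t(x)}$.
- On the last letter of the block, $B$ goes to $\bot$ if the block has not satisfied the clause. Otherwise it resets $\beta$ to $0$.
- After the last block, $B$ stores $f_0$ in $\beta$. On reading $f_1$ it moves to the token $x^f$.

The token $0^d$ is the initial state and the only final state. We keep only reachable states.

Each clause is satisfiable, so each token passes some round with any given $f$. Hence any token leads to any other in $d$ rounds, and all tokens are reachable and live.

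Next we double every letter. The DFA $B'$ replaces each transition $s\xrightarrow{c}s'$ of $B$ with $s\ne\bot$ by
$$s\xrightarrow{c}\langle s,c\rangle\xrightarrow{c}s',$$
where $\langle s,c\rangle$ is a new *middle* state whose other letter leads to $\bot$. Let $A$ be the minimal DFA of $B'$. Its states are classes of states of $B'$, and it can be computed in time polynomial in $|\varphi|$ and $m$.

A live middle state $\langle s,c\rangle$ is $c$-forced. So $B'$ is doubled, and therefore $A$ is doubled.

Finally, put $K=8\kappa\ell$. Since $17\le\pi\le2\kappa^2d$, we have
$$2^{16}<K=O(r^{14}\nu d^3),\qquad d+1\le\ell\le K/32,\qquad n\le6m\ell+1\le mK. \tag{2}$$

**Example 6.** Let $d=3$ and let $\alpha$ satisfy $\varphi$. Read the rounds $\alpha^T00$, $\alpha^T01$ and $\alpha^T00$ in $B$. The token $101$ moves through $010$ and $100$ to the final token $000$. The token $011$ moves through $110$ and $101$ to $010$. In general, this string is accepted by exactly the tokens whose second bit is $0$.

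**Lemma 7.** *If $\varphi$ is satisfiable, then $n\ge m$ and $A$ has a separating set of at most $K^3$ strings. For every effective order $\prec$, it has a $\prec$-universal set of at most $nK^4$ strings. For the canonical order, this set has total length at most $nK^6$.*

**Proof.** Let $\alpha$ satisfy $\varphi$. Every token passes the round $\rho_f=\alpha^Tf$. Put
$$e_0=\rho_{00}^{\,d},\qquad e_i=\rho_{00}^{\,i-1}\rho_{01}\,\rho_{00}^{\,d-i}\quad(1\le i\le d).$$
In $B$, all tokens accept $e_0$, and $x$ accepts $e_i$ exactly when $x_i=0$. So $E_0=\{e_0,\dots,e_d\}$ separates the elements of $X\cup\{\bot\}$. In particular $n\ge m$.

For each $i$, choose an assignment $\zeta_i$ that falsifies $C_i$. Consider the rounds obtained from some $\rho_f$ by replacing one block with $0^\nu$, $1^\nu$ or some $\zeta_i$. Let $U$ be the set of their suffixes. Then $|U|\le4T(r+2)(\ell+1)\le3\kappa\ell^2$. We show that $UE_0$ separates any two inequivalent states of $B$.

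Let $s=(x,j,\beta)$ be live. Some $u\in U$ of length $\ell-j$ leads from $s$ to a token. If $j\ge T\nu$, any string of that length does. If $j<T\nu$, then either $\beta=1$ or the current clause has a literal among the unread variables. So we can finish the block with all zeros or all ones, continue with copies of $\alpha$, and end with $01$. This leads to $x^{01}$.

Thus $s$ accepts $ue_0$. Dead states reject this string, and so do states of other phases, because of its length.

It remains to separate $s$ from an inequivalent live state $s'=(x',j,\beta')$ of the same phase. It suffices to find $u\in U$ of length $\ell-j$ with $s\cdot u\ne s'\cdot u$, since both results lie in $X\cup\{\bot\}$.

- If $j\ge T\nu$, then $U$ contains all strings of that length, and one of them works by inequivalence.
- If $j<T\nu$ and $x\ne x'$, take the string $u$ above. It leads $s'$ to $\bot$ or to $(x')^{01}\ne x^{01}$.
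- If $j<T\nu$ and $x=x'$, we may assume $\beta=1$ and $\beta'=0$. Finish the block according to the chosen falsifying assignment of the current clause, and continue as in $\rho_{01}$. Then $s$ reaches a token and $s'$ reaches $\bot$.

Now let $\mathrm{dbl}$ denote the doubling of every letter, and put
$$E=\{\lambda\}\cup\{\lambda,0,1\}\,\mathrm{dbl}(UE_0).$$
Each state of $B'$ accepts a language $y\,\mathrm{dbl}(L_s)$, where $y\in\{\lambda,0,1\}$ and $L_s$ is the language of a state $s$ of $B$. Two inequivalent states with the same $y$ are separated by $y\,\mathrm{dbl}(UE_0)$. Two inequivalent states with different $y$ accept no common string, and one of them is live and accepts a string of $E$. So $E$ is separating for $A$, and $|E|\le1+9\kappa\ell^3\le K^3$.

Lemma 1 gives a universal set of at most $(2n+1)K^3\le nK^4$ strings. The strings of $E$ and the shortest access strings have length at most $2(d+1)\ell+1\le2\ell^2+1$. So, for the canonical order, each string of the sample contributes at most $K^2$ to the total length. □

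**Lemma 8.** *If $\varphi$ is unsatisfiable and $m\ge K^4$, then $A$ is $K$-selective, each live state of $A$ is a class of at most $K$ states of $B'$, and $n\ge m/K$. Every sample on which some run identifies $L(A)$ has at least $n^2/K^{12}$ strings.*

**Proof.** *Selectivity.* Each block $z_t$ of a round falsifies some clause. So no $h_t$ maps the tokens that pass the round onto $\{0,\dots,r-1\}$. By Lemma 5, fewer than $\kappa$ tokens pass any given round.

Fix a string $w$ and a phase $j$ of $B$. Let $u$ be the shortest prefix of $w$, possibly empty, that takes phase $j$ to phase $0$, if there is one. At most four states of phase $j$ are led by $u$ to a given token, since only $x_1$ and $\beta$ can be forgotten.

If $|w|\ge2\ell$, a whole round follows $u$, so at most $4\kappa$ states of phase $j$ survive $w$. If some state of phase $j$ accepts $w$, then either a whole round follows $u$, or $w=u$ and it leads to $0^d$. So at most $4\kappa$ states of phase $j$ accept $w$. Summing over the phases gives the bound $4\kappa\ell=K/2$ in both situations.

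In $B'$, a non-middle state can survive only a prefix of a doubled string, and it then survives the undoubled string in $B$. As $K\ge4\ell$, at most $K/2$ non-middle states accept a given string, and at most $K/2$ survive a given string of length at least $K$. A middle state $\langle s,c\rangle$ accepts $w$, or survives a nonempty $w$, only if $w$ starts with $c$ and $s$ does the same for $cw$. This adds at most $K/2$ states.

Hence $B'$ and its quotient $A$ are $K$-selective. Equivalent live states accept a common string, so each live class has at most $K$ members. Since the $m$ tokens are live, $n\ge m/K$.

*Width.* Order the states of $A$ arbitrarily. Let $R$ be the shortest initial segment whose classes contain at least $m/4$ tokens, and let $Y$ be the set of these tokens. Then $m/4\le|Y|\le m/4+K\le m/2$.

We apply the standard path-counting argument [17] to the de Bruijn graph on $X$, whose edges are $x\to x_2\cdots x_db$. For $x,y\in X$, the windows of length $d$ in the string $xy$ form a path from $x$ to $y$. Each edge lies on at most $d\,2^{d-1}$ of these paths. At least $m^2/8$ of the paths go from $Y$ to its complement. So at least $m/(4d)$ edges leave $Y$, and they have at least $m/(8d)$ distinct origins.

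For each such origin $x$, one doubled round leads in $B'$ from $x$ to a token outside $Y$. All states on this path are live, and all but the last carry the token $x$. Some transition of the path gives an exit of $R$. The sources of these transitions are distinct in $B'$, and at most $K$ of them lie in one class. Thus the width of $A$ is at least $m/(8dK)$.

*The bound.* Since $m\ge K^4\ge64dK^2$, Lemma 4 and (2) give
$$|D|\ \ge\ \frac1{4K^3}\left(\frac{m}{128\,dK^2}\right)^2=\frac{m^2}{2^{16}d^2K^7}\ \ge\ \frac{m^2}{K^{10}}\ \ge\ \frac{n^2}{K^{12}}.\qquad\square$$

### 3.5. The main result

**Theorem 9.** *For every $0<\varepsilon<1/2$ there is a polynomial-time map from 3-CNF formulas $\varphi$ to minimal binary DFAs $A$ such that, if $A$ has $n$ states, the following hold.*

1. *If $\varphi$ is satisfiable, then for every effective order $\prec$ the language $L(A)$ has a $\prec$-universal set of at most $n^{1+\varepsilon}$ strings. For the canonical order, the same bound holds for the total length.*
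2. *If $\varphi$ is unsatisfiable, then no run on a sample of fewer than $n^{2-\varepsilon}$ strings identifies $L(A)$, whatever its order of merges and promotions.*

**Proof.** We may assume that $\varphi$ has the form required in Section 3.4. Take the least $d$ for which $2^d\ge K^{1+12/\varepsilon}$. By (2), $d=O(\log|\varphi|)$ for fixed $\varepsilon$, so the construction takes polynomial time.

We have $m\ge K^4$, and in both cases $n\ge m/K\ge K^{12/\varepsilon}$. So $K^{12}\le n^\varepsilon$, and Lemmas 7 and 8 give the two statements. □

In the next results the input is the minimal DFA. To approximate a minimum within a factor $\rho$ means to return a number between the minimum and $\rho$ times the minimum.

**Corollary 10.** *Fix an effective order $\prec$, a $\prec$-algorithm and $\varepsilon>0$.*

1. *For binary DFAs, it is NP-hard to approximate within $n^{1-\varepsilon}$ the minimum number of strings in a characteristic set for that algorithm. The same holds for $\prec$-universal sets. If $\prec$ is canonical, both statements also hold for the total length.*
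2. *There is an absolute constant $C$ such that, under ETH, none of these minima can be approximated within $n/(\log n)^C$ in polynomial time.*
3. *The construction of [6] returns a $\prec$-universal set with at most $2n$ times the minimum number of strings. It takes polynomial time if comparisons in $\prec$ do.*

**Proof.** A universal set is characteristic for the algorithm, and some run on a characteristic set identifies the target. The total length of a sample is at least its number of strings. So each of the minima obeys both bounds of Theorem 9. Applying that theorem with a parameter smaller than $\varepsilon/2$ proves part 1.

For part 2, take $d=\lceil\sqrt\nu\,\rceil$ instead. Since $r=O(\nu^3)$, (2) gives $K\le d^{O(1)}$. For large $\nu$ we then have $m\ge K^4$ and $n\ge m^{3/4}$, so $K\le(\log n)^{O(1)}$. By Lemmas 7 and 8, an approximation within a factor smaller than $n/K^{18}$ decides whether $\varphi$ is satisfiable. The whole computation would take time $2^{O(\sqrt\nu)}$, contradicting ETH.

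Part 3 follows from Lemmas 1 and 3. □

The same automata give bounds for two related problems. A sample is *conclusive* if every DFA with at most $n$ states that is consistent with it accepts $L$. This is the guarantee needed by a learner that may return any smallest consistent DFA. A set $D$ is a *complete test suite* if $Pr(D)$ is conclusive, which corresponds to observing the output after every letter.

**Corollary 11.** *For binary DFAs and every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ the minimum number of strings in a separating set, in a conclusive sample, or in a complete test suite.*

**Proof.** Use the automata of Theorem 9, in which $K$ can be made at most any fixed positive power of $n$.

Suppose that $\varphi$ is satisfiable. Lemma 7 gives a separating set $E$ with $|E|\le K^3$. The sample $(S\cup S\Sigma)E$ has at most $nK^4$ strings, and it is conclusive by the argument of Vasilevskii and Chow [18,19]. Indeed, in a consistent DFA with at most $n$ states, the strings of $S$ reach $n$ distinct states, and $E$ determines their labels and the target of each transition. This sample is therefore also a complete test suite.

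Suppose that $\varphi$ is unsatisfiable. Each of the $n-1$ live states must be separated from the dead state, so a separating set has at least $(n-1)/K$ strings.

For the other two problems, it suffices to bound a complete test suite $D$. We count single-transition faults, as in [18]. Each token has a live middle successor in $B'$. These successors give at least $m/K\ge n/K^2$ forced states of $A$, each with a transition $\tau$ into the dead state.

Redirecting such a $\tau$ to a live state $p$ enlarges the language. So some $v\in D$ has a prefix that is accepted only by the modified DFA. The path of $v$ in $A$ enters the dead state through $\tau$. Thus $v$ determines $\tau$ and the part $e$ of $v$ that follows it.

Follow the accepting path from $p$ until it ends or is about to use $\tau$. This gives a prefix $y$ of $e$ such that, in $A$, the state $p\cdot y$ is final or is the source of $\tau$. The prefixes of length at least $K$ together allow at most $K$ states $p$, and each shorter prefix allows at most $2K$. So $v$ detects at most $3K^2$ of the faults, and
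$$|D|\ \ge\ \frac{n(n-1)}{3K^4}\ \ge\ \frac{n^2}{K^5}.$$
In all three problems the gap is at least $n/K^9$. □

## 4. Conclusions

The construction of García, López and Vázquez de Parga makes no attempt to choose its separating strings well. Our results show that, unless P = NP, efficient methods can gain little over it in the worst case. For each algorithm with a fixed effective promotion order, any polynomial-time procedure that always returns a characteristic set must use at least $n^{2-\varepsilon}$ strings on some targets for which $n^{1+\varepsilon}$ suffice. A better merging heuristic does not remove this obstacle, because the lower bound holds for every run.

For the number of strings in a set that serves all merging orders, the ratio $2n$ is optimal up to a factor $n^{\varepsilon}$ unless P = NP, and up to a polylogarithmic factor under ETH. For a single algorithm such as *RPNI*, and for total length, we have proved only the hardness side. Whether a linear ratio can be attained in those cases is left open.
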